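# Structure Learning of Similar Ising Models from Their Sum: Decoders and Information-theoretic Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the recovery of the graphs of $K$ independent Ising models on the same $p$ nodes when each observation is only the node-wise sum of one sample from every model. Suppose that $K$ is fixed, degrees and neighborhood weights are bounded, and edge weights are bounded away from zero. Then $O(\log p)$ sums reveal, in polynomial time and without correlation decay, the $K$ neighborhoods of every node, and hence the shared subgraph. The $K$ graphs themselves are recovered from $O(\rho^{-2(K-1)}\log p)$ sums, where $\rho$ measures the correlation between the places where they differ. For zero-field ferromagnets with equal weights, polynomially many sums identify the graphs if and only if $\rho$ is at least inverse polynomial. This is proved for pairs at every temperature and for every fixed $K$ at weak coupling. For pairs the decoder is efficient, and its rate $\rho^{-2}\log p$ is optimal when the degree bound is at least five and $\rho$ lies between a small negative power of $p$ and a constant. For three graphs, recovery is intractable in general unless NP = RP. For a growing number of weakly coupled zero-field ferromagnets whose weights may vary by a factor of two, the shared subgraph takes $K^{\Theta(\log K)}\log p$ sums.**

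## I. Introduction

An Ising model describes the dependence among binary variables by a graph. Many systems consist of several such models, or layers, on one set of nodes, and the layers often have much of their structure in common. A measurement may fail to separate them. A genotype adds two haplotypes, a bulk assay adds the contributions of several cell types, and secure aggregation adds the records of several sites. This paper asks whether the graphs can be learned from such sums, and how their similarity affects the answer.

For one graph with bounded degree and weights, the sample complexity has order $\log p$ [4], and efficient decoders attain this order [5], [6]. Sihag and Tajer [1] formulated the joint recovery of two graphs that agree on a cluster of nodes and bounded its sample complexity. The analysis is extended in [2], and recovery of the shared part alone is studied in [3]. These studies observe every layer separately.

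Mixture models hide the layer that produced an observation [7], [8], but each observation is still a complete sample from one layer. Aggregated observations appear in collective graphical models [9], factorial hidden Markov models [10], and blind demixing of graph signals [11], where the graphs are given. We know of no earlier guarantee for recovering several unknown Ising graphs from their sum. The sum is in general not Markov with respect to the union of the graphs, so the usual neighborhood tests do not apply.

We show that, for a fixed number of layers with bounded degrees and weights, summation costs only a constant factor in learning the neighborhoods of each node. What remains is to decide which neighborhoods belong to the same layer. Here similarity is an obstacle, because two layers can exchange identities inside a region where they agree. The cost depends on the correlation that this region transmits. For equal-weight ferromagnets we characterize the cost for each individual pair, up to polynomial factors, and for each tuple at weak coupling. One consequence is that long-range order in the shared subgraph can reduce the cost exponentially.

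Our main tool is a stability lemma for factoring the generating function of the sum. It uses Ostrowski's argument for matching polynomial roots [14]. The assembly question resembles shotgun assembly [13], and roots and matched moments are familiar from learning sums of Bernoulli variables [12]. The converses use duplicate variables [15], cluster swapping [16], and the interpolation method [17], [18].

## II. Graph Model

Let $V\triangleq\{1,\dots,p\}$ and $K\ge2$. Layer $k$ has graph $\mathcal G_k=(V,E_k)$, neighborhoods $\mathcal N_k(u)$, and a random vector $X_k\in\{\pm1\}^V$ with law

$$f_k(x)\propto\exp\Big(\sum_{uv\in E_k}\lambda_k^{uv}x_ux_v+\sum_{u\in V}h_k^ux_u\Big).\tag{1}$$

The layers are independent, and the observation is

$$Y\triangleq X_1+\dots+X_K .\tag{2}$$

We write $\mathbf G$ for the tuple of layers, $P_{\mathbf G}$ for the law of $Y$, and $\sigma_k(u,v)\triangleq\operatorname{Cov}(X_{k,u},X_{k,v})$. We consider two classes of tuples.

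- **Degree-bounded class $\mathcal I^d$:** All degrees are at most $d$, every edge has $|\lambda_k^{uv}|\ge\lambda>0$, and $|h_k^u|+\sum_v|\lambda_k^{uv}|\le\zeta$ for all $k$ and $u$.
- **Equal-weight class $\mathcal E^d$:** This is the subclass with no fields, all edge weights equal to $\lambda$, and $\zeta=\lambda d$. It is the model of [1]. We set $\theta\triangleq\tanh\lambda$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K,d,\lambda,\zeta$. Their values may change from line to line.

## III. Problem Formulation

### A. Graph Similarity Models

An edge is *shared* if it lies in every layer, and *exclusive* if it lies in some but not all. Let $B$ be the set of endpoints of exclusive edges. Outside $B$, all layers have the same neighborhoods. In [1], two graphs are $\eta$-similar if they induce the same subgraph on a known set of $\lfloor\eta p\rfloor$ nodes. Our decoders are given neither this set nor $B$.

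For $\rho\in(0,1]$, the *view* of layer $k$ from $v\in B$ is

$$\mathcal V_k(v)\triangleq\{v\}\cup\{u:|\sigma_k(u,v)|\ge\rho\}.\tag{3}$$

For $v\notin B$ we set $\mathcal V_k(v)\triangleq\{v\}$.

**Definition 1.** *A tuple of graphs $(\mathcal H_1,\dots,\mathcal H_K)$ is a $\rho$-reassembly of $\mathbf G$ if for each $v$ there is a permutation $\pi_v$ such that, for every $k$, the graphs $\mathcal H_{\pi_v(k)}$ and $\mathcal G_k$ have the same neighborhood at every node of $\mathcal V_k(v)$. The tuple $\mathbf G$ is $\rho$-rigid if its only $\rho$-reassemblies are the permutations of its graphs. Its rigidity $\rho_*$ is the largest such $\rho$, or zero if there is none.*

We denote the $\rho$-rigid members of the two classes by $\mathcal I^d_\rho$ and $\mathcal E^d_\rho$.

For a pair, rigidity is a connectivity property. Call $u,v\in B$ *linked* if $uv$ is an exclusive edge or $\max_k|\sigma_k(u,v)|\ge\rho$. In any reassembly, linked nodes have $\pi_u=\pi_v$. Conversely, suppose that $B$ splits into nonempty parts $A$ and $A'$ with no link between them. Moving every exclusive edge inside $A'$ to the other layer then gives a new reassembly. Thus **a pair is $\rho$-rigid exactly when its links connect $B$.**

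### B. Recovery Criteria

A decoder receives $n$ independent copies of $Y$ and the parameters of the class. It errs if its output is not a permutation of $(\mathcal G_1,\dots,\mathcal G_K)$. Its maximal error probability over a class $\mathcal C$ is $\mathsf P(\mathcal C)$.

For an individual $\mathbf G\in\mathcal E^d$, let $n_*(\mathbf G)$ be the least $n$ for which some test accepts with probability at least $2/3$ under $\mathbf G$, and at most $1/3$ under every member of $\mathcal E^d$ that is not a permutation of $\mathbf G$.

## IV. Main Results

Table I summarizes the bounds. The proofs are in Section V.

**TABLE I.** Number of summed observations, up to constants.

| Setting | Necessary | Sufficient |
|---|---|---|
| Neighborhoods in $\mathcal I^d$ | $\log p$, by [4] | $\log p$ |
| Pairs in $\mathcal E^d_\rho$, with $d\ge5$ and $p^{-c}\le\rho\le\theta^2$ | $\rho^{-2}\log p$ | $\rho^{-2}\log p$ |
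| Any one pair in $\mathcal E^d$ | $p^{-3}\rho_*^{-1/3}$ | $\rho_*^{-2}\log p$ |
| Any one tuple in $\mathcal E^d$, weak coupling | $p^{-1}\rho_*^{-c}$ | $\rho_*^{-2(K-1)}\log p$ |
| Shared edges for growing $K$, in the class of Theorem 6 | $K^{c\log K}\log p$ | $K^{C\log K}\log p$ |

### A. Sufficient Conditions

**Theorem 1** (Class $\mathcal I^d$)**.** *If $n\ge C\log(p/\delta)$, a decoder with running time $np^C$ returns the multiset $\{\mathcal N_1(v),\dots,\mathcal N_K(v)\}$ for every node $v$, with probability at least $1-\delta$.*

In particular, the decoder finds the number of layers that contain each edge. It needs no assumption on rigidity or on how much the layers differ.

**Theorem 2** (Class $\mathcal I^d_\rho$)**.** *If*

$$n\ge C\rho^{-2(K-1)}\log(p/\delta),\tag{4}$$

*then some decoder achieves $\mathsf P(\mathcal I^d_\rho)\le\delta$. Running time $n(p/\rho)^C$ suffices on each of the following subclasses:*

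*(i) $K=2$;*

*(ii) the $K$ neighborhoods are distinct at every node of $B$, and for every $k$ the pairs $u,v\in B$ with $|\sigma_k(u,v)|\ge\rho$ connect $B$;*

*(iii) some $v\in B$ has $B\subseteq\mathcal V_k(v)$ for every $k$.*

In $\mathcal E^d$, Griffiths' inequality gives $\sigma_k(u,v)\ge\theta^r$ for nodes at distance $r$ in $\mathcal G_k$. This yields three regimes.

1. *Dissimilar layers.* If the layers are connected and have distinct neighborhoods at every node, then (ii) holds with $\rho=\theta$. Hence $O(\log p)$ sums suffice.
2. *Small diameter.* If every layer has diameter $O(\log p)$, then (iii) gives polynomial sample size and time, however similar the layers are.
3. *Long-range order.* If all correlations between nodes of $B$ are bounded below, then (iii) gives $O(\log p)$ sums, however far apart these nodes are.

### B. Necessary Conditions

**Theorem 3** (Class $\mathcal E^d$)**.** *Let $\mathbf G\in\mathcal E^d$ have $\rho_*<1$. In each case below there is $\mathbf H\in\mathcal E^d$, not a permutation of $\mathbf G$, that satisfies the stated bound on total variation distance.*

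*(a) For $K=2$ and every $\lambda>0$,*

$$\mathrm{TV}(P_{\mathbf G},P_{\mathbf H})\le\min\{C^{|B|}\rho_*,\;Cp^3\rho_*^{1/3}\}.\tag{5}$$

*(b) For every $K$ and $\lambda\le1/(132K^2d)$,*

$$\mathrm{TV}(P_{\mathbf G},P_{\mathbf H})\le Cp\,\rho_*^{\,c}.\tag{6}$$

The next theorem shows that (4) has the right order for pairs.

**Theorem 4** (Pairs in $\mathcal E^d_\rho$)**.** *Let $K=2$, $d\ge5$ and $\lambda>0$. For large $p$ and $p^{-c}\le\rho\le\theta^2$, every decoder with $n\le c\rho^{-2}\log p$ has $\mathsf P(\mathcal E^d_\rho)\ge1/2$. For any fixed $\eta<1$, this remains true for $\eta$-similar pairs with a known shared cluster.*

With three layers there is also a computational obstacle, even where $O(\log p)$ sums suffice.

**Theorem 5** (Triples in $\mathcal E^d_1$)**.** *Let $K=3$, $d\ge2$, and let $\theta$ be rational. If a randomized decoder with running time polynomial in $p$ achieves $\mathsf P(\mathcal E^d_1)\le1/3$, then $\mathrm{NP}=\mathrm{RP}$.*

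### C. Exact Sample Complexity

**Corollary 1.** *Under the conditions of Theorem 4, the minimax sample complexity at error $1/3$ is $\Theta(\rho^{-2}\log p)$. Moreover, if $K=2$ or $\lambda\le1/(132K^2d)$, then every $\mathbf G\in\mathcal E^d$ satisfies*

$$c\,p^{-3}\rho_*^{-c}\le n_*(\mathbf G)\le C\rho_*^{-2(K-1)}\log p.\tag{7}$$

*In these cases $n_*(\mathbf G)$ is polynomially bounded in $p$ if and only if $1/\rho_*$ is.*

As an example, let two layers share a box of the square lattice. Attach one exclusive pendant edge at each of two central nodes at distance $R$, and take the box large enough in terms of $R$. Then $|B|=4$, and $\rho_*$ is the correlation of the two nodes. Its classical asymptotics [22], together with (5) and (7), give three regimes around $\lambda_c=\frac12\log(1+\sqrt2)$.

1. $\lambda<\lambda_c$: We have $n_*\ge ce^{cR}$.
2. $\lambda=\lambda_c$: We have $cR^{1/4}\le n_*\le CR^{1/2}\log p$.
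3. $\lambda>\lambda_c$: We have $n_*\le C\log p$.

Finally, we let the number of layers grow.

**Theorem 6** (Many layers)**.** *Consider zero-field layers with degrees at most $d$ and edge weights in $[\lambda,2\lambda]$, where $\lambda d\le1/20$. There are constants $c,C$ that depend only on $\lambda$ and $d$ with the following properties. If $n\ge K^{C\log K}\log(p/\delta)$, the number of layers containing each edge can be recovered with probability at least $1-\delta$, in time polynomial in $n$ and $p$. If $K$ and $p$ are large and $n\le K^{c\log K}\log p$, every estimator of the set of shared edges has maximal error probability at least $1/2$.*

## V. Proofs

### A. Stable Factorization

Set

$$s\triangleq(K^2+1)(Kd+1),\qquad \gamma\triangleq\lambda/\cosh^2\zeta .$$

For $W\subseteq V$ with $|W|\le s$, let $\mathcal P_W$ be the set of laws on $\{\pm1\}^W$ whose atoms are all at least $(1+e^{2\zeta})^{-s}$. It contains the marginal of every layer. For $\mu\in\mathcal P_W$ define

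$$Z_\mu(\tau)\triangleq\mathbb E_\mu\prod_{w\in W}(1+\tau_wX_w),\qquad\tau\in[-1,1]^W .$$

We write $\|\cdot\|$ for the supremum norm on this cube. The function $Z_\mu$ is multi-affine and equals $2^{|W|}\mu(x)$ at the corner $x$. Hence $c\le Z_\mu\le C$ on the cube.

Let $M^v_\mu(\tau)$ be the mean of $X_v$ after $\mu$ is reweighted by $\prod_{w\ne v}(1+\tau_wX_w)$. At a corner, it is the conditional mean of $X_v$ given the other spins in $W$. We have

$$Z_\mu(\tau)=Z_\mu(\tau)\big|_{\tau_v=0}\,\big(1+\tau_vM^v_\mu(\tau)\big).\tag{8}$$

If $Y$ is the sum of independent samples from $\mu_1,\dots,\mu_K$, then

$$\prod_kZ_{\mu_k}(\tau)=\mathbb E\prod_{w\in W}(1+\tau_w)^{(K+Y_w)/2}(1-\tau_w)^{(K-Y_w)/2}.\tag{9}$$

We also need a fact about products. Let $g_1,\dots,g_j$ be a bounded number of functions, each a polynomial of bounded degree divided by a function with values in $[c,C]$. Then

$$\Big\|\prod_i g_i\Big\|\ge c\prod_i\|g_i\|.\tag{10}$$

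For polynomials this follows by compactness of the unit sphere, because a product of nonzero polynomials is nonzero. The denominators only change the constant. By maximizing the absolute product of the nonzero $g_i$, we obtain one point $\tau^*$ at which $|g_i(\tau^*)|\ge c\|g_i\|$ for all $i$.

**Lemma 1.** *Let $(\mu_k)$ and $(\nu_k)$ be $K$-tuples in $\mathcal P_W$ whose sums have laws within total variation distance $\epsilon$, and fix $v\in W$. Put $\kappa=K-1$ if $\|M^v_{\mu_k}-M^v_{\mu_l}\|\ge\gamma$ for some $k,l$, and $\kappa=K$ otherwise. After relabeling the $\nu_k$, for every $k$ and every $u\in W\setminus\{v\}$,*

$$\|M^v_{\mu_k}-M^v_{\nu_k}\|\le C\epsilon^{1/\kappa},\tag{11}$$

$$|\operatorname{Cov}_{\mu_k}(X_u,X_v)-\operatorname{Cov}_{\nu_k}(X_u,X_v)|\le C\epsilon^{1/\kappa},\tag{12}$$

$$|\operatorname{Cov}_{\mu_k}(X_u,X_v)|\;\|M^u_{\mu_k}-M^u_{\nu_k}\|\le C\epsilon^{1/\kappa}.\tag{13}$$

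*Proof.* Choose $\tau^*$ as above for all pairwise differences of the $2K$ functions $M^v_{\mu_k},M^v_{\nu_k}$. Let $a_k$ and $a_k'$ be their values at $\tau^*$.

By (9), the products $\prod_kZ_{\mu_k}$ and $\prod_kZ_{\nu_k}$ differ by at most $C\epsilon$ on the cube. Fix the coordinates other than $v$ at $\tau^*$, and divide each product by its value at $\tau_v=0$. By (8), $\prod_k(1+za_k)$ and $\prod_k(1+za'_k)$ differ by at most $C\epsilon$ on $[-1,1]$. Therefore the coefficients of

$$F(z)=\prod_k(z-a_k)\qquad\text{and}\qquad \tilde F(z)=\prod_k(z-a'_k)$$

differ by at most $C\epsilon$.

For $t\in[0,1]$, every complex root $z$ of $(1-t)F+t\tilde F$ is bounded, so $|F(z)|\le C\epsilon$. It therefore lies within $r=C\epsilon^{1/\kappa}$ of some $a_k$. When $\kappa=K-1$, this uses the fact that at least one factor $|z-a_k|$ is at least $c\gamma$. The roots move continuously in $t$. Thus each component of the union of the discs of radius $r$ about the $a_k$ contains equally many roots of $F$ and $\tilde F$. The roots can be matched within $2Kr$, and the choice of $\tau^*$ gives (11).

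Now fix $k$ and $u$, and let $\epsilon'$ be the right side of (11). Reweight $\mu_k$ by $\prod_{w\ne u,v}(1+\tau_wX_w)$. Let $a$ and $b$ be the resulting means of $X_v$ and $X_u$, and let $\chi$ be their covariance. Define $a',b',\chi'$ in the same way from $\nu_k$. Direct computation gives

$$M^v_{\mu_k}=a+\frac{\chi\tau_u}{1+b\tau_u},\qquad M^u_{\mu_k}=b+\frac{\chi\tau_v}{1+a\tau_v}.\tag{14}$$

The denominators are ratios of values of $Z_{\mu_k}$, so they are bounded below.

Evaluating (11) at $\tau_u=0,1,-1$ gives

$$|a-a'|\le\epsilon',\qquad|\chi(1\pm b')-\chi'(1\pm b)|\le8\epsilon'.$$

Adding and subtracting yields $|\chi-\chi'|\le8\epsilon'$ and $|\chi(b-b')|\le16\epsilon'$ throughout the cube. The first bound at $\tau=0$ is (12). The second bound and (10) give

$$|\chi(0)|\,\|b-b'\|\le\|\chi\|\,\|b-b'\|\le C\epsilon'.$$

By (14), $\|M^u_{\mu_k}-M^u_{\nu_k}\|\le\|b-b'\|+C\epsilon'$. This proves (13). ∎

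### B. Proofs of Theorems 1 and 2

Suppose that $n\ge C\epsilon^{-2}\log(p/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical law of $Y_W$ is within $\epsilon/3$ of its true law for all $|W|\le s$. We work on this event.

A *fit on $W$* is a tuple $(\nu_k)$ in $\mathcal P_W$ whose sum has a law within $2\epsilon/3$ of the empirical law. Searching a net finds one in $\epsilon^{-C}$ steps. Lemma 1 applies to the fit and the true marginals $(\mu_k)$.

Let $\hat{\mathcal N}_\nu(u)$ be the set of $w\in W$ such that flipping $x_w$ changes $M^u_\nu(x)$ by more than $\gamma$ at some corner $x$. If $\mathcal N_k(u)\subseteq W$, then

$$M^u_{\mu_k}(x)=\tanh\Big(h^u_k+\sum_w\lambda^{uw}_kx_w\Big).$$

Flipping a neighbor changes this value by at least $2\gamma$, and flipping any other node leaves it unchanged. Hence, for such $W$,

$$\|M^u_\nu-M^u_{\mu_k}\|<\gamma/2\quad\Longrightarrow\quad\hat{\mathcal N}_\nu(u)=\mathcal N_k(u).\tag{15}$$

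*Step 1: neighborhoods.* Take $\epsilon$ at most a small constant, and put $\mathcal N(u)\triangleq\bigcup_k\mathcal N_k(u)$. By (11) and (15), a fit on any $W\supseteq\{u\}\cup\mathcal N(u)$ gives the correct multiset of neighborhoods at $u$.

We find $\mathcal N(u)$ by a search in the manner of [5]. Accept $w$ if there is a set $S$ such that, for every set $S'$, the fit on $S\cup S'\cup\{u,w\}$ has $w\in\hat{\mathcal N}_{\nu_k}(u)$ for some $k$. Here $|S|,|S'|\le Kd$. The choice $S=\mathcal N(u)$ shows that every true neighbor is accepted. The choice $S'=\mathcal N(u)$ shows that no other node is. This proves Theorem 1 and determines $B$.

*Step 2: fragments.* Take $\epsilon=c\rho^{K-1}$. For each $v\in B$ and each $U\subseteq B\setminus\{v\}$ with $|U|\le K^2$, compute a fit on

$$W=\bigcup_{u\in U\cup\{v\}}\big(\{u\}\cup\mathcal N(u)\big).$$

Two layers have different neighborhoods at $v$, so their functions $M^v$ are at distance at least $\gamma$. Lemma 1 therefore holds with $\kappa=K-1$. Choose $c$ so that the right sides of (11)–(13) are at most $\rho\min\{1/4,\gamma/10\}$.

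The $k$th *fragment* of $(v,U)$ is the map $u\mapsto\hat{\mathcal N}_{\nu_k}(u)$ on the domain

$$\{v\}\cup\{u\in U:|\operatorname{Cov}_{\nu_k}(X_u,X_v)|\ge\rho/2\}.$$

Label the fragments as in Lemma 1. By (12), the domain contains $\mathcal V_k(v)\cap U$, and each of its nodes $u\ne v$ has $|\sigma_k(u,v)|\ge\rho/4$. By (11), (13) and (15), the fragment agrees with $\mathcal G_k$ on its whole domain.

*Step 3: assembly.* Call a tuple of graphs *consistent* if it has the correct neighborhoods outside $B$ and, for every $(v,U)$, its graphs can be matched bijectively to fragments with which they agree. The true tuple is consistent. The decoder outputs any consistent tuple $(\mathcal H_l)$.

Fix $v\in B$. For each $(k,l)$ such that $\mathcal H_l$ and $\mathcal G_k$ disagree at a node of $\mathcal V_k(v)\setminus\{v\}$, put one such node in $U$. The matching for this $(v,U)$ avoids all these pairs $(k,l)$, and it respects the neighborhoods at $v$. It can therefore serve as $\pi_v$. Thus every consistent tuple is a $\rho$-reassembly, and rigidity makes the output correct.

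*Step 4: running time.* Only Step 3 can take more than $n(p/\rho)^C$ time.

In case (i), a fragment with domain $\{u,v\}$ tells which neighborhood at $u$ goes with which at $v$. An exclusive edge $uv$ does the same. Every link supplies one of these, so we propagate along a spanning tree of $B$.

In case (ii), a neighborhood at a node of $B$ determines its layer. Following fragments with two-node domains traces each layer through $B$.

In case (iii), all fragments of $(v,U)$ have full domain, and a node $v$ with this property can be found by inspection. Add the other nodes of $B$ one at a time. At each stage, at most $K-1$ assembled nodes distinguish the distinct partial layers found so far. The fragments on these nodes, $v$, and the new node give all extensions with their multiplicities. ∎

### C. Proof of Theorem 3(a)

We use three classical inequalities for ferromagnets [19], [20].

- *Griffiths:* At zero field, correlations $m(u,v)$ are nonnegative, increase with the edge weights, and satisfy $m(u,w)\ge m(u,v)m(v,w)$.
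- *FKG:* Increasing functions have nonnegative covariance.
- *GHS:* For nonnegative fields, all second derivatives of $\mathbb EX_w$ with respect to the fields are nonpositive.

By Section III-A, $B$ splits into nonempty sets $A,A'$ with no exclusive edge between them and with all correlations between them at most $\rho_*$. Let $\mathbf H$ be obtained by moving every exclusive edge inside $A'$ to the other layer.

*Step 1: swapping.* Put $T=(X_1-X_2)/2$, so that $|T_u|$ is determined by $Y_u$. A shared edge contributes the weight

$$e^{\lambda Y_uY_v/2-2\lambda|T_uT_v|}\big(1+(e^{4\lambda}-1)\mathbf 1\{T_uT_v=1\}\big).$$

Given the spins, open each shared edge with $T_uT_v=1$ independently with probability $1-e^{-4\lambda}$. For fixed $Y$ and a fixed open set, the shared edges then constrain $T$ only to be constant on open clusters.

Let $\mathcal D$ be the event that no open path joins $A$ to $A'$. On $\mathcal D$, exchange $X_1$ and $X_2$ on all open clusters that meet $A'$, including singletons. This involution preserves $Y$ and the open set, and it carries the unnormalized weight under $\mathbf G$ to that under $\mathbf H$. The two conditional laws of $Y$ given $\mathcal D$ coincide, so

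$$\mathrm{TV}(P_{\mathbf G},P_{\mathbf H})\le\mathbb P_{\mathbf G}(\mathcal D^c)+\mathbb P_{\mathbf H}(\mathcal D^c).\tag{16}$$

Let $\mathbb P_0$ denote the model in which both layers have only the shared edges, and let $m(u,v)$ be the correlations in one such layer. Under $\mathbb P_0$, the sign of $T$ can be flipped on any open cluster without changing the weight. Hence, for $u\ne v$,

$$\mathbb P_0(u\text{ and }v\text{ are joined by an open path})=\mathbb E_0T_uT_v=m(u,v)/2.\tag{17}$$

By Griffiths' inequality, $m\le\rho_*$ between $A$ and $A'$. Both $\mathbb P_{\mathbf G}$ and $\mathbb P_{\mathbf H}$ have density at most $e^{2\lambda d|B|}$ with respect to $\mathbb P_0$. A union bound now gives the first bound in (5).

*Step 2: a separating region.* Put $\xi=\rho_*^{1/3}$. We may assume that $0<\xi<\theta^2$. Define

$$\phi(w)=\max_{u\in A}m(u,w),\qquad L=\{w:\xi^2\le\phi(w)\le\xi\}.$$

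Griffiths' inequality gives $\phi(w')\ge\phi(w)m(w,w')$. Since $\phi\le\xi^3$ on $A'$, we obtain

$$m(w,u)\le\xi\qquad\text{for all }w\in L,\ u\in B.\tag{18}$$

Along a shared edge, $\phi$ changes by a factor of at most $1/\theta$. Every path of shared edges from $A$ to $A'$ therefore has a subpath inside $L$ whose ends satisfy $\phi(w)\ge\theta\xi$ and $\phi(w')\le\xi^2/\theta$. These ends have $m(w,w')\le\xi/\theta^2<1$.

Let $\mathcal F$ be the event that an open path inside $L$ joins two nodes with $m\le\xi/\theta^2$. Then $\mathcal D^c\subseteq\mathcal F$, and (17) gives $\mathbb P_0(\mathcal F)\le p^2\xi/\theta^2$. The probability of $\mathcal F$ depends only on the marginals of the two layers on $L$.

*Step 3: comparison on $L$.* Take any layer of $\mathbf G$ or $\mathbf H$, and give its exclusive edges weight $t\in[0,\lambda]$. For $w\in L$ and $u\in B$,

$$\mathbb E_tX_wX_u\le\mathbb E_t[X_w\mid X_B=\mathbf 1]=\mathbb E_0[X_w\mid X_B=\mathbf 1]\le\sum_{b\in B}m(w,b)\le p\xi .$$

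The first step uses symmetry and FKG. The equality holds because exclusive edges lie inside $B$. The next step uses GHS, which makes the mean subadditive over the fields on $B$, with these fields sent to infinity. The last step is (18).

Let $f$ be a $[0,1]$-valued function of $X_L$, and let $uv$ be an exclusive edge. The functions $\sum_{w\in L}x_w\pm f$ and $x_u+x_v\pm x_ux_v$ are increasing. As in [21], FKG then gives

$$|\operatorname{Cov}_t(f,X_uX_v)|\le\sum_{w\in L}\operatorname{Cov}_t(X_w,X_u+X_v)\le2p^2\xi .$$

The derivative of $\mathbb E_tf$ is a sum of at most $dp/2$ such covariances. So the marginal on $L$ moves by at most $\lambda dp^3\xi$ in total variation as $t$ goes from $0$ to $\lambda$. Both terms in (16) are therefore at most $Cp^3\xi$. ∎

### D. Proof of Theorem 3(b)

Take $\rho\in(\rho_*,1]$ and a $\rho$-reassembly $\mathbf H$ that is not a permutation of $\mathbf G$. Put $R=\lfloor\log\rho/\log\theta\rfloor$. For $v\in B$, the view $\mathcal V_k(v)$ contains the ball of radius $R$ about $v$ in $\mathcal G_k$.

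Every connected edge set $F$ with $|F|\le R$ lies in equally many layers of $\mathbf G$ and $\mathbf H$. This is clear if $F$ avoids $B$. If $F$ touches $v\in B$, then growing $F$ from $v$ one edge at a time shows that it lies in $\mathcal G_k$ exactly when it lies in $\mathcal H_{\pi_v(k)}$.

Let $\mathbb Q$ be the uniform law on all $Kp$ spins, and define

$$\Phi_{\mathbf G}(y;z)\triangleq\mathbb E_{\mathbb Q}\Big[\prod_k\prod_{uv\in E_k}(1+zX_{k,u}X_{k,v})\,\Big|\,Y=y\Big].$$

Then $P_{\mathbf G}(y)\propto\mathbb Q(Y=y)\,\Phi_{\mathbf G}(y;\theta)$.

*Step 1: the low-order coefficients agree.* For $t\in\mathbb R^V$,

$$\sum_y\mathbb Q(Y=y)\,\Phi_{\mathbf G}(y;z)\,e^{t\cdot y}=\prod_v\cosh^K t_v\,\prod_k\Xi_{E_k},\qquad \Xi_E\triangleq\sum_{F\subseteq E}z^{|F|}\prod_{v\in\partial F}\tanh t_v,$$

where $\partial F$ is the set of nodes of odd degree in $F$.

Give each edge its own variable, and group the monomials of the formal series $\log\Xi_E$ by their support. This writes $\log\Xi_E=\sum_{F\subseteq E}\psi_F$, where $\psi_F$ does not depend on $E$ and is divisible by $z^{|F|}$. Since $\Xi$ is multiplicative over components, $\psi_F=0$ unless $F$ is connected.

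The products $\prod_k\Xi_{E_k}$ for $\mathbf G$ and $\mathbf H$ therefore agree through order $z^R$. The functions $e^{t\cdot y}$ are linearly independent, so $\Phi_{\mathbf G}(y;z)$ and $\Phi_{\mathbf H}(y;z)$ agree through order $z^R$ for every $y$.

*Step 2: there are no zeros for $|z|\le z_0\triangleq1/(66K^2d)$.* This is the standard polymer induction. Under $\mathbb Q(\cdot\mid Y=y)$, the spin vectors at different nodes are independent. Write $\Phi=\mathbb E\prod_e(1+g_e)$ over the edges of the union graph. That graph has degree at most $Kd$, and $|g_e|\le2K|z|$.

Let $\Phi_S$ be the same expression on the subgraph induced by $S$. For $v\in S$,

$$\Phi_S=\Phi_{S\setminus\{v\}}+\sum_F\mathbb E\Big[\prod_{e\in F}g_e\Big]\Phi_{S\setminus V(F)},$$

where $F$ ranges over nonempty connected edge sets in $S$ that touch $v$. There are at most $\binom{2jKd}{j}\le(2eKd)^j$ such sets of size $j$, by a breadth-first encoding.

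We claim that $|\Phi_S/\Phi_{S\setminus\{v\}}-1|\le1/2$. By induction on $|S|$, we have $|\Phi_{S\setminus V(F)}|\le2^{|F|}|\Phi_{S\setminus\{v\}}|$. The claim follows from $\sum_{j\ge1}(8eK^2dz_0)^j\le1/2$. In particular, $\Phi\ne0$.

*Step 3: truncation.* Each $\Phi$ has degree at most $Kdp/2$, value one at $z=0$, and no zero in $|z|\le z_0$. The $j$th Taylor coefficient of its logarithm is therefore at most $(Kdp/2)z_0^{-j}$ in modulus. Since $\theta\le z_0/2$, Step 1 gives

$$|\log\Phi_{\mathbf G}(y;\theta)-\log\Phi_{\mathbf H}(y;\theta)|\le Kdp\,2^{-R}\qquad\text{for all }y.$$

After normalization, $\mathrm{TV}(P_{\mathbf G},P_{\mathbf H})\le2Kdp\,2^{-R}\le Cp\rho^c$. There are finitely many tuples, so letting $\rho\downarrow\rho_*$ proves (6). ∎

### E. Proof of Theorem 4

Consider two identical layers on a graph $\Gamma$ with terminals $a,b$. With $T=(X_1-X_2)/2$, define

$$m=\mathbb EX_{1,a}X_{1,b},\qquad r=\mathbb E[T_aT_b\mid Y],\qquad Q=\mathbb Er^2 .$$

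Then $\mathbb Er=m/2$. Also, $r=0$ outside the event $\{Y_a=Y_b=0\}$, which has probability $(1+m^2)/4$. We first build graphs with $Q\le Cm^2$.

*Step 1: the graph.* Put $\omega=(1+\theta^2)/2$. Since $\omega>\max\{1/2,\theta\}$, we can fix $g$ with

$$\omega^{-2}<g<\min\{4,\theta^{-2}\}.$$

Take a tree of depth $R\ge1$ with $n_j=4^{\lfloor j\log_4g\rfloor}$ nodes at level $j$. For $j<R$, each of them has $b_j=n_{j+1}/n_j\in\{1,4\}$ children. Glue the tree to its mirror image along the leaves, and use the two roots as terminals. All degrees are at most five, and the terminals have degree one.

Let $m_j,Q_j$ refer to the subgraph between a node at level $j$ and its mirror image, taken alone. Thus $m_R=1$ and $Q_R=1/2$. Put

$$\bar m_j=(n_R/n_j)\,\theta^{2(R-j)}\le4(g\theta^2)^{R-j},$$

so that $\sum_j\bar m_j\le C$. The subgraph at level $j$ consists of $b_j$ parallel branches. Each branch is a subgraph of level $j+1$ with an edge added at each end.

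*Step 2: series composition.* Adding an edge at a terminal multiplies $m$ by $\theta$. If the old terminal has $Y=0$, then the new one has $Y=0$ with probability $\omega$, independently of the rest. In that case $r$ is multiplied by $\theta/\omega$, and in all other cases the new $r$ is zero. A branch therefore has parameters

$$m'=\theta^2m_{j+1},\qquad Q'=\theta^4\omega^{-2}Q_{j+1}.$$

*Step 3: parallel composition.* We have $m_j=\tanh(b_j\operatorname{artanh}m')$, so

$$\frac{b_jm'}{1+b_jm'}\le m_j\le b_jm'\le\bar m_j .$$

Since $\sum_j\bar m_j\le C$, this gives $c\bar m_0\le m_0\le\bar m_0$.

To bound $Q_j$, condition on $Y=0$ at both terminals. Let $\mathbb E'$ refer to independent branches, each with its own conditional law. Their values $r_i$ are nonnegative by induction, and they satisfy $\mathbb E'r_i\le2m'$ and $\mathbb E'r_i^2\le4Q'$.

Joining the branches introduces the weight $\prod_i(1+T_aT_br_i)=\mathsf E+T_aT_b\mathsf O$. Here $\mathsf E\ge1$ and $\mathsf O$ are the sums of the even and odd elementary symmetric polynomials in the $r_i$. The observations have density $\mathsf E/\mathbb E'\mathsf E\le\mathsf E$ with respect to the independent law, and

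$$r=\mathsf O/\mathsf E=\tanh\sum_i\operatorname{artanh}r_i\le\sum_ir_i .$$

Separating the terms of $\mathsf O$ that contain $r_i$ from those that do not, we obtain

$$Q_j\le\frac{1+m_j^2}4\sum_i\mathbb E'[r_i\mathsf O]\le(1+m_j^2)(1+2m')^4\,(b_jQ'+b_j^2m'^2).$$

Thus $q_j=Q_j/\bar m_j^2$ satisfies $q_j\le e^{9\bar m_j}\big(q_{j+1}/(b_j\omega^2)+1\big)$. Since $g\omega^2>1$,

$$q_0\le C\sum_{j=0}^R\frac1{n_j\omega^{2j}}\le C .$$

Let $R$ be the largest depth with $m_0\ge\rho$. It exists because $m_0=\theta^2$ at $R=1$ and $m_0$ has order $(g\theta^2)^R$. The resulting graph $\Gamma$ has $Q_0\le C\rho^2$ and at most $C\rho^{-C}$ nodes.

*Step 4: Fano's inequality.* Join $M=\lceil\sqrt p\rceil$ copies of $\Gamma$ in a chain with terminals $a_0,\dots,a_M$, and put this chain in both layers. Attach one pendant edge to each $a_i$, and leave the remaining nodes isolated. The construction fits because $\rho\ge p^{-c}$.

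In $\mathbf G^{(j)}$, for $0\le j\le M$, the pendant edges with $i<j$ lie in layer 2 and the others lie in layer 1. These pairs are $\rho$-rigid and distinct up to permutation. Their shared cluster omits only the $M+1$ pendant nodes.

For $j\ge1$, consider the copy of $\Gamma$ with terminals $a=a_{j-1}$ and $b=a_j$. Its terminals are cut nodes and there are no fields, so its marginal law is that of $\Gamma$ alone. Under $\mathbf G^{(0)}$, the whole observation is the output of a channel with input $(Y_\Gamma,T_a,T_b)$. Under $\mathbf G^{(j)}$, it is the output of the same channel with input $(Y_\Gamma,-T_a,T_b)$.

If only one of $T_a,T_b$ is nonzero, it is a fair sign given $Y_\Gamma$. If both are nonzero, their conditional law is $(1+rT_aT_b)/4$. Since $0\le r\le\theta/\omega<1$, data processing gives

$$D_{\rm KL}(P_{\mathbf G^{(j)}}\|P_{\mathbf G^{(0)}})\le\mathbb E\Big[r\log\frac{1+r}{1-r}\Big]\le CQ_0\le C\rho^2 .$$

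By Fano's inequality, the error probability is at least $1-(Cn\rho^2+\log2)/\log M$. ∎

### F. Proof of Theorem 5

Given a graph $J$, create a junction node for each of its edges. For each vertex $a$ of $J$, create a path $P_a$ through the junctions of the edges at $a$. Give it at least one edge, with private nodes before, between and after the junctions. A proper 3-coloring of $J$ defines a triple in $\mathcal E^2$, in which layer $k$ is the union of the paths of color $k$.

A reassembly preserves the multiset of neighborhoods at each node. It must therefore keep each path in one layer and put intersecting paths in different layers. If $J$ has a unique 3-coloring up to permutation, the triple is $1$-rigid.

The sum can be sampled without knowing the coloring. Draw an independent Ising sample on each path, and at every node add independent fair signs until there are three terms. An efficient decoder would thus find the coloring of every uniquely 3-colorable graph.

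There is a polynomial-time reduction from satisfiability to 3-colorability that preserves the number of solutions, with colorings counted up to permutation [24]. There is also a randomized polynomial-time map that keeps unsatisfiable formulas unsatisfiable and gives satisfiable ones a unique solution with inverse polynomial probability [23]. Composing these maps with the decoder, checking the returned coloring, and repeating puts satisfiability in RP. ∎

### G. Proof of Corollary 1

The minimax rate follows from Theorems 2 and 4. A test between $\mathbf G$ and $\mathbf H$ needs $n\ge1/(3\,\mathrm{TV}(P_{\mathbf G},P_{\mathbf H}))$, so Theorem 3 gives the lower bound in (7). That bound is trivial when $\rho_*=1$.

For the upper bound, let $\rho=\rho_*>0$ and $\epsilon=c\rho^{K-1}$ as in Section V-B. Suppose that all marginals of $P_{\mathbf H}$ on at most $s$ nodes are within $\epsilon/3$ of those of $P_{\mathbf G}$. Run the decoder on the exact marginals of $P_{\mathbf G}$. Its analysis then applies with either tuple as the truth. Hence $\mathbf H$ is consistent, so it is a $\rho$-reassembly of $\mathbf G$, and therefore a permutation of it.

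Every other tuple thus has a marginal that differs by more than $\epsilon/3$. The required test accepts when all these empirical marginals are within $\epsilon/6$ of those of $P_{\mathbf G}$. It needs $C\epsilon^{-2}\log p$ observations. ∎

### H. Proof of Theorem 6

In this proof, constants do not depend on $K$.

*Sufficiency.* Fix $u\ne v$ and put $m_k=\sigma_k(u,v)$. An edge has $m_k\ge\tanh\lambda\ge\lambda/2$. A correlation is at most the sum, over self-avoiding paths, of the products of the hyperbolic tangents of the weights [25]. Hence a non-edge has

$$0\le m_k\le\sum_{j\ge2}d^{j-1}(2\lambda)^j\le\lambda/4 .$$

Take $r=\lceil C\log K\rceil$ and $q(m)=\mathbb P\{\mathrm{Bin}(r,m)\ge3\lambda r/8\}$. This polynomial has degree at most $r$ and coefficients bounded by $3^r$. By Hoeffding's inequality, $\sum_kq(m_k)$ is within $1/4$ of the number of layers containing $uv$.

Let $e_j$ be the $j$th elementary symmetric polynomial. The product

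$$e_j(X_{1,u},\dots,X_{K,u})\;e_j(X_{1,v},\dots,X_{K,v})$$

is a function of $(Y_u,Y_v)$ and is bounded by $K^{2j}$. Because the spins have mean zero, its mean is $e_j(m_1,\dots,m_K)$. Newton's identities convert $e_1,\dots,e_r$ into the first $r$ power sums, amplifying errors by at most $K^{Cr}$. Thus $K^{Cr}\log(p/\delta)$ observations estimate $\sum_kq(m_k)$ within $1/8$ for all pairs. Rounding gives the counts.

*Necessity.* Put $\theta'=\tanh2\lambda$. For an integer $r\ge1$, let $N=\lceil r\theta/(\theta'-\theta)\rceil$ and $x_i=\theta(1+i/N)\in[\theta,\theta']$ for $0\le i\le r$. For every polynomial $f$ of degree at most $r$, Newton's forward difference formula gives

$$f(0)=\sum_{j=0}^r\binom{-N}{j}\Delta^jf(x_0)=\sum_{i=0}^r\ell_if(x_i).$$

The $\ell_i$ are integers with $\sum_i|\ell_i|\le C^r$. Choose $r=\lfloor c\log K\rfloor$ so that $C^r\le K$.

Move the negative terms to the left side, and pad both sides with copies of $\theta$. This gives two lists of $K$ correlations with the same first $r$ power sums. One list lies in $[\theta,\theta']$. The other has a single zero and otherwise lies in that interval. On an isolated pair of nodes, they describe a shared edge and an exclusive edge.

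Let $S$ count the layers in which the two spins agree. Given $S$, the law of the observation does not depend on the list. The characteristic function of $S$ is

$$\prod_k\Big(1+\tfrac{1+m_k}2(e^{it}-1)\Big).$$

For large $K$ and $|t|\le K^{-1/4}$, expanding the logarithms shows that the two characteristic functions differ by at most $4K^{1-(r+1)/4}$. For $K^{-1/4}\le|t|\le\pi$, both have modulus at most $e^{-c\sqrt K}$. By Fourier inversion, the two laws are within total variation distance $\varepsilon\triangleq K^{-c\log K}$.

Place one of the two lists on each of $\lfloor p/2\rfloor$ disjoint pairs, using independent fair coins. The resulting tests are independent, and each has Bayes error at least $(1-\varepsilon)^n/2$. If $n\le(\log p)/(4\varepsilon)$, this error is at least $1/(2\sqrt p)$. The probability that all pairs are decided correctly then tends to zero as $p$ grows. ∎

## VI. Conclusion

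For a fixed number of Ising layers with bounded degrees and weights, the sum retains the local structure of every layer at the usual $\log p$ sample size. The further cost of recovering whole graphs is controlled by their rigidity. For equal-weight ferromagnets, rigidity characterizes polynomial sample complexity for pairs at all temperatures and for any fixed number of layers at weak coupling. For $K\ge3$, we have not determined the best exponent of $\rho$ or proved a converse at strong coupling. The constants and running-time exponents in Theorems 1 and 2 grow quickly with $K$ and $d$ and have not been optimized.

## References

[1] S. Sihag and A. Tajer, "Structure learning of similar Ising models: Information-theoretic bounds," in *Proc. IEEE International Symposium on Information Theory*, 2019.

[2] S. Sihag and A. Tajer, "Estimating structurally similar graphical models," *IEEE Trans. Information Theory*, vol. 69, 2023.

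[3] B. Varici, S. Sihag, and A. Tajer, "Learning shared subgraphs in Ising model pairs," in *Proc. AISTATS*, 2021, pp. 3952–3960.

[4] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Trans. Information Theory*, vol. 58, no. 7, 2012.

[5] G. Bresler, E. Mossel, and A. Sly, "Reconstruction of Markov random fields from samples: Some observations and algorithms," *SIAM J. Computing*, vol. 42, no. 2, 2013.

[6] A. Klivans and R. Meka, "Learning graphical models using multiplicative weights," in *Proc. FOCS*, 2017.

[7] A. Anandkumar, D. Hsu, F. Huang, and S. M. Kakade, "Learning high-dimensional mixtures of graphical models," arXiv:1203.0697, 2012.

[8] M. Sood and D. Shah, "Learning mixtures of exponential family," arXiv:2611.15698, 2026.

[9] D. Sheldon and T. G. Dietterich, "Collective graphical models," in *Proc. Advances in Neural Information Processing Systems*, 2011.

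[10] Z. Ghahramani and M. I. Jordan, "Factorial hidden Markov models," *Machine Learning*, vol. 29, 1997.

[11] F. J. Iglesias, S. Segarra, and A. G. Marques, "Blind demixing of diffused graph signals," arXiv:2012.13301, 2020.

[12] I. Diakonikolas, D. M. Kane, and A. Stewart, "Optimal learning via the Fourier transform for sums of independent integer random variables," in *Proc. COLT*, 2016.

[13] E. Mossel and N. Ross, "Shotgun assembly of labeled graphs," *IEEE Trans. Network Science and Engineering*, vol. 6, no. 2, 2019.

[14] A. Ostrowski, "Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent," *Acta Mathematica*, vol. 72, 1940.

[15] J. L. Lebowitz, "GHS and other inequalities," *Comm. Mathematical Physics*, vol. 35, 1974.

[16] S. Sheffield, *Random Surfaces*. Astérisque, vol. 304, 2005.

[17] A. Barvinok, *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

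[18] V. Patel and G. Regts, "Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials," *SIAM J. Computing*, vol. 46, no. 6, 2017.

[19] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.

[20] R. B. Griffiths, C. A. Hurst, and S. Sherman, "Concavity of magnetization of an Ising ferromagnet in a positive external field," *J. Mathematical Physics*, vol. 11, 1970.

[21] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Comm. Mathematical Physics*, vol. 74, 1980.

[22] B. M. McCoy and T. T. Wu, *The Two-Dimensional Ising Model*. Harvard University Press, 1973.

[23] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science*, vol. 47, 1986.

[24] R. Barbanchon, "On unique graph 3-colorability and parsimonious reductions in the plane," *Theoretical Computer Science*, vol. 319, 2004.

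[25] M. E. Fisher, "Critical temperatures of anisotropic Ising lattices. II. General upper bounds," *Physical Review*, vol. 162, 1967.
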